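# Descent Along the Local Path: A One-Lemma Convergence Proof for FedReCo

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning, clients train separate models and are coupled only through a server. The FedReCo algorithm of Zhu and Mazumdar imposes this coupling on the learned representations, and its main guarantee is a convergence rate for smooth nonconvex losses. The original proof uses seven lemmas, two of which are client-drift bounds imported from earlier work. In this paper we prove the same theorem from one elementary lemma about ordinary SGD. Since FedReCo never averages local models, every local step is a stochastic gradient step on the global objective. Measuring progress at the points where these steps are taken makes the client-drift recursion unnecessary. The proof is self-contained and gives the original explicit constants on a wider range of learning rates. It also divides the local variances in the leading term by the numbers of local steps.

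## 1 Introduction

Federated learning (FL) trains models on data that stay with the clients, who save communication by taking several stochastic gradient descent (SGD) steps between messages (McMahan et al., 2017). When the clients' data differ, each client may need a model of its own. Zhu & Mazumdar (2023) give client $i$ a feature extractor $u_i$ and a prediction head $v_i$, keep a reference extractor $u_0$ at the server, and minimize

$$F(U,V,u_0)=\frac1M\sum_{i=1}^M F_i,\qquad F_i=f_i(u_i,v_i)+\frac\lambda2H_i(u_i,u_0). \tag{1}$$

Here $U=(u_1,\dots,u_M)$, $V=(v_1,\dots,v_M)$, $f_i$ is the local loss, and $H_i$ penalizes disagreement between the representations computed by $u_i$ and $u_0$.

Their Theorem 1 states that $T$ rounds of their algorithm, FedReCo, bring a weighted average of squared gradient norms down to order $\Sigma_1^{1/2}T^{-1/2}+\Sigma_2^{1/3}T^{-2/3}+O(1/T)$, for explicit noise constants $\Sigma_1,\Sigma_2$. Much of their proof is spent on client drift, that is, on controlling a whole local trajectory by the gradient at its first point. This leads to our question:

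*Q: Can the full theorem, with its constants and learning rates, be proved without a client-drift recursion?*

We show that it can. This paper makes the following contributions.

- We read a round of FedReCo as three runs of ordinary SGD on $F$, and use the gradients *along* these runs to pay for every error term (Sec. 3 and Sec. 4).

- We prove the theorem, including the explicit bounds in the original appendix, from one short lemma and three triangle inequalities (Sec. 5 and Appendix A). No convergence result is imported.

- With no further work, the proof allows larger learning rates and gives a leading term that improves with the numbers of local steps (Sec. 5).

## 2 Related Works

**Client Drift in FL.** Karimireddy et al. (2020) bound the displacement of local iterates in terms of the initial gradient by unrolling a recursion over the local steps. Pillutla et al. (2022) carry this method over to partially personalized models. Zhou & Cong (2018) also expand the objective around the start of a round, but charge the displacement to gradients along the local path. We use that idea. The Cauchy–Schwarz estimate behind our inequality (11) is standard; see Liu (2026, Appendix C.3) for a recent use.

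**Block Coordinate Methods.** For deterministic cyclic methods, Beck & Tetruashvili (2013) add up the decreases of the individual blocks and then use Lipschitz continuity to return to the gradient at the start of the cycle. Our proof is a stochastic, multi-step form of their argument, with the standard SGD descent inequality (Ghadimi & Lan, 2013) supplying the decrease. Stochastic cyclic methods with one step per block are studied by Xu & Yin (2015), whose nonconvex guarantee is asymptotic and needs a boundedness assumption, and by Cai et al. (2023), who control the noise by large batches and variance reduction. Wu et al. (2021) treat penalized personalized FL as block coordinate descent on a compact domain. These results do not state the bound considered here.

**Analysis of FedReCo.** The closest work, and the only earlier proof of this theorem that we know, is Appendix B of Zhu & Mazumdar (2023). We keep its division of a round into three phases and its final tuning of the learning rate. There are three differences: 1) its three descent lemmas (Lemmas 1–3) are replaced by the one-step SGD inequality; 2) its two drift lemmas (Lemmas 6–7), which rest on Lemma 22 of Pillutla et al. (2022), are not needed; and 3) its two comparison lemmas (Lemmas 4–5), which rely on the drift bounds again, reduce to triangle inequalities. Our tools are classical. The contribution is to arrange them so that the recursion never arises.

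## 3 Motivation and Problem Statement

### 3.1 Where the Drift Recursion Comes From

Let $x_0,\dots,x_K$ be a run of SGD on a function $\phi$. The original proof applies smoothness once to the whole displacement $x_K-x_0$, and keeps a multiple of $\|\nabla\phi(x_0)\|^2$ as its progress. All errors must then be paid for by this one gradient. But the displacement depends on the later gradients, which depend on the displacement. The drift recursion resolves this circularity.

We compare in the opposite direction. Let $G$ be the mean squared gradient norm along the run. Up to noise, $G$ is bounded by the decrease of $\phi$, and it directly bounds the squared displacement. It therefore bounds $\|\nabla\phi(x_0)\|^2$ as well, by the triangle inequality. None of these estimates refers back to itself.

This applies to FedReCo because the server never overwrites a local model, so the progress of each local step is progress on $F$.

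### 3.2 The Objective in Block Form

We consider (1) with $\lambda>0$, differentiable $f_i$ and $H_i$, and $F\ge F_{\min}>-\infty$. The particular form of $H_i$ plays no role. On the stacked variables $U$ and $V$ we use the averaged inner product $\langle U,U'\rangle=\frac1M\sum_i\langle u_i,u_i'\rangle$ and its norm. On $u_0$ we use the usual one. The block gradients are then

$$\nabla_VF=(\nabla_{v_i}f_i)_{i=1}^M,\qquad \nabla_UF=(\nabla_{u_i}F_i)_{i=1}^M,\qquad \nabla_{u_0}F=\frac{\lambda}{2M}\sum_{i=1}^M\nabla_{u_0}H_i .$$

## 4 The FedReCo Algorithm

Write $\tilde\nabla$ for a stochastic gradient, and fix the initial point. Round $t$ starts from $v_i^{t,0}=v_i^t$ and $u_i^{t,0}=u_i^t$. Each client first takes $K_v$ steps on its head,

$$v_i^{t,k+1}=v_i^{t,k}-\eta_v\tilde\nabla_{v_i}f_i(u_i^t,v_i^{t,k}),\qquad v_i^{t+1}=v_i^{t,K_v}, \tag{2}$$

and then $K_u$ steps on its extractor,

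$$u_i^{t,k+1}=u_i^{t,k}-\eta_u\Big(\tilde\nabla_{u_i}f_i(u_i^{t,k},v_i^{t+1})+\frac\lambda2\tilde\nabla_{u_i}H_i(u_i^{t,k},u_0^t)\Big),\qquad u_i^{t+1}=u_i^{t,K_u}. \tag{3}$$

The server ends the round with one step,

$$u_0^{t+1}=u_0^t-\eta_0\frac{\lambda}{2M}\sum_{i=1}^M\tilde\nabla_{u_0}H_i(u_i^{t+1},u_0^t). \tag{4}$$

These are eqs. (6)–(8) of Zhu & Mazumdar (2023), which their proof analyzes. Their pseudocode omits the factor $\lambda/2$ in (4), which amounts to rescaling $\eta_0$. As in their analysis, every step uses fresh batches, drawn independently by the clients. The two stochastic gradients in (3) may share a batch.

## 5 Convergence Analysis

We work under the two assumptions of the original theorem.

**Assumption 1** (Smoothness). For every $i$:

- $\nabla_{u_i}f_i$ is $L_{f_u}$-Lipschitz in $u_i$ and $L_{f_{uv}}$-Lipschitz in $v_i$, while $\nabla_{v_i}f_i$ is $L_{f_v}$-Lipschitz in $v_i$ and $L_{f_{vu}}$-Lipschitz in $u_i$.
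- Each of $\nabla_{u_i}H_i$ and $\nabla_{u_0}H_i$ is $L_{H_u}$-Lipschitz in the variable of differentiation and $L_{H_{uu}}$-Lipschitz in the other variable.

**Assumption 2** (Bounded variance). Given the past, the stochastic gradients $\tilde\nabla_{u_i}f_i$, $\tilde\nabla_{v_i}f_i$, $\tilde\nabla_{u_i}H_i$, $\tilde\nabla_{u_0}H_i$ are unbiased, with mean squared errors at most $\sigma_u^2,\sigma_v^2,\sigma_H^2,\sigma_H^2$ respectively.

Put $L_1^2=2L_{f_u}^2+\frac{\lambda^2}2L_{H_u}^2$ and $\sigma_1^2=2\sigma_u^2+\frac{\lambda^2}2\sigma_H^2$. We abbreviate the normalized variances and coupling strengths by

$$s_v=\frac{\sigma_v^2}{L_{f_v}},\quad s_u=\frac{\sigma_1^2}{L_1},\quad s_0=\frac{\lambda^2\sigma_H^2}{4ML_{H_u}},\qquad \chi_v=\frac{L_{f_{uv}}^2}{L_1L_{f_v}},\quad \chi_u=\frac{\lambda^2L_{H_{uu}}^2}{L_{H_u}L_1}.$$

In this notation the original noise constants are exactly

$$\Sigma_1=\frac\lambda4s_0+\frac32(s_u+s_v),\qquad \Sigma_2=\frac3{20}(\chi_us_u+\chi_vs_v).$$

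Let $z^t=(U^t,V^t,u_0^t)$ and $\Delta F=F(z^0)-F_{\min}$. In the norms of Sec. 3.2, the original stationarity measures and their weighted sum are

$$\Gamma_1^t=\|\nabla_{u_0}F(z^t)\|^2,\qquad \Gamma_2^t=\|\nabla_UF(z^t)\|^2,\qquad \Gamma_3^t=\|\nabla_VF(z^t)\|^2,$$

$$\Gamma^t=\frac{\Gamma_1^t}{4L_{H_u}}+\frac{\Gamma_2^t}{16L_1}+\frac{\Gamma_3^t}{8L_{f_v}}.$$

**Theorem 1** (Convergence of FedReCo). *Under Assumptions 1 and 2, run (2)–(4) for $T\ge1$ rounds with $\eta_0=\frac{\eta}{L_{H_u}}$, $\eta_u=\frac{\eta}{L_1K_u}$, $\eta_v=\frac{\eta}{L_{f_v}K_v}$. Fix any*

$$C\ \ge\ \max\Big\{\lambda/2,\ \sqrt{1+\chi_u/2},\ \sqrt{1+\chi_v/2}\Big\}. \tag{5}$$

*For every $0<\eta\le1/C$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Gamma^t\le\frac{\Delta F}{\eta T}+\eta\Sigma_1+\eta^2\Sigma_2. \tag{6}$$

*In particular, $\eta=\big(C+(\Sigma_1T)^{1/2}+(\Sigma_2T)^{1/3}\big)^{-1}$ gives*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\Gamma^t\le(\Delta F+1)\left(\frac{\Sigma_1^{1/2}}{\sqrt T}+\frac{\Sigma_2^{1/3}}{T^{2/3}}\right)+\frac{C\,\Delta F}{T}. \tag{7}$$

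*Both statements also hold with $\Sigma_1,\Sigma_2$ replaced throughout by*

$$\Sigma_1'=\frac\lambda4s_0+\frac{s_u}{2K_u}+\frac{s_v}{2K_v},\qquad \Sigma_2'=\frac{2+\chi_u}8s_u+\frac{2+\chi_v}8s_v. \tag{8}$$

Appendix A contains the whole proof.

The value $C=\frac\lambda2+8+\sqrt{12\chi_u/5}+\sqrt{12\chi_v/5}$ satisfies (5). With it, the learning rate and the bound (7) agree term by term with those at the end of Appendix B.1 of Zhu & Mazumdar (2023). Their Theorem 1 is this bound with the factor $\Delta F+1$ and the coefficient of $1/T$ suppressed. As there, neither the gradients nor the heterogeneity of the clients need be bounded.

Theorem 1 is also somewhat stronger than the original, which obtains (6) for

$$\eta\le\min\Big\{\frac2\lambda,\ \frac18,\ \sqrt{\frac5{12\chi_u}},\ \sqrt{\frac5{12\chi_v}}\Big\}. \tag{9}$$

Every such $\eta$ is allowed here, since it satisfies $\eta^2(1+\chi/2)\le\frac1{64}+\frac5{24}<1$ for $\chi\in\{\chi_u,\chi_v\}$. Moreover, (8) shows that in the $T^{-1/2}$ term the local variances are divided by $K_u$ and $K_v$, just as the server variance is divided by $M$.

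## 6 Conclusions

We have proved the convergence theorem for FedReCo, with its explicit constants, from the one-step analysis of SGD. The gradients along the local paths control the displacements, and through them the gradients at the start of a round, so no drift recursion is needed. The argument depends on the absence of model averaging, and we make no claim about algorithms that average local models.

## References

A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4):2037–2060, 2013.

X. Cai, C. Song, S. J. Wright, and J. Diakonikolas. Cyclic block coordinate descent with variance reduction for composite nonconvex optimization. *ICML*, 2023. arXiv:2212.05088.

S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

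S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

K. Liu. Terminal and periodic extrapolation in gradient descent. arXiv:2612.21818, 2026.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao. Federated learning with partial model personalization. *ICML*, 2022. arXiv:2204.03809.

R. Wu, A. Scaglione, H.-T. Wai, N. Karakoc, K. Hreinsson, and W.-K. Ma. Federated block coordinate descent scheme for learning global and personalized models. *AAAI*, 2021. arXiv:2012.13900.

Y. Xu and W. Yin. Block stochastic gradient iteration for convex and nonconvex optimization. *SIAM Journal on Optimization*, 2015. arXiv:1408.2597.

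F. Zhou and G. Cong. On the convergence properties of a $K$-step averaging stochastic gradient descent algorithm for nonconvex optimization. *IJCAI*, 2018. arXiv:1708.01012.

H. Zhu and A. Mazumdar. Consensus optimization at representation: Improving personalized federated learning via data-centric regularization. *Workshop on Federated Learning in the Age of Foundation Models, NeurIPS*, 2023. Numbering refers to the full version with appendices.

## A Proof of Convergence

### A.1 Proof of Theorem 1

We need one fact about ordinary SGD, proved in Sec. A.2. The parameter $\ell$ in it is only a normalization.

**Lemma 1.** *Let $\phi$ have an $L$-Lipschitz gradient on a Euclidean space. From a fixed $x_0$, run $x_{k+1}=x_k-\gamma g_k$ for $0\le k<K$, where $\gamma=\frac{\eta}{\ell K}$ with $\eta,\ell>0$ and $\gamma L\le1$. Suppose that, given the past, $g_k$ has mean $\nabla\phi(x_k)$ and mean squared error at most $\ell s$. Then $G=\frac1{\ell K}\sum_{k<K}\mathbb E\|\nabla\phi(x_k)\|^2$ satisfies*

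$$\frac G2\le\frac{\mathbb E[\phi(x_0)-\phi(x_K)]}{\eta}+\frac{\gamma L}2\,s, \tag{10}$$

$$\ell\,\mathbb E\|x_k-x_0\|^2\le\eta^2(G+s)\qquad(0\le k\le K). \tag{11}$$

By Assumption 1, $\nabla F$ is globally Lipschitz. With Assumption 2, the iterates are therefore square integrable, and all expectations below are finite. The condition $\eta\le1/C$ gives

$$\eta\le1,\qquad \frac{\lambda\eta}2\le1,\qquad \eta^2\,\frac{2+\chi_u}8\le\frac14,\qquad \eta^2\,\frac{2+\chi_v}8\le\frac14. \tag{12}$$

**Descent along the path.** Fix a round $t$. Its three phases are instances of Lemma 1:

| Phase | $\phi$ | $K$ | $\ell$ | $L$ | $s$ | $\gamma L$ |
|---|---|---|---|---|---|---|
| (2) | $F(U^t,\cdot,u_0^t)$ | $K_v$ | $L_{f_v}$ | $L_{f_v}$ | $s_v$ | $\eta/K_v$ |
| (3) | $F(\cdot,V^{t+1},u_0^t)$ | $K_u$ | $L_1$ | $L_1$ | $s_u$ | $\eta/K_u$ |
| (4) | $F(U^{t+1},V^{t+1},\cdot)$ | $1$ | $L_{H_u}$ | $\lambda L_{H_u}/2$ | $s_0$ | $\lambda\eta/2$ |

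In the second row, the Lipschitz constant $L_1$ and the variance bound $\sigma_1^2$ both follow from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. In the third, independence of the clients' batches gives variance at most $\lambda^2\sigma_H^2/(4M)$. The last column is at most $1$ by (12).

Apply the lemma conditionally on the history at the start of each phase, and then take full expectations. Call the resulting values of $G$ by the names $G_v,G_u,G_0$. Each phase starts where the previous one ends, so the three copies of (10) add up to

$$\frac{G_v+G_u+G_0}2\le\frac{\mathbb E[F(z^t)-F(z^{t+1})]}\eta+\eta\Sigma_1'. \tag{13}$$

**Return to the start of the round.** For every local step $k$, Assumption 1 and the triangle inequality give

$$\begin{aligned}
\sqrt{\Gamma_3^t}&\le\|\nabla_VF(U^t,V^{t,k},u_0^t)\|+L_{f_v}\|V^{t,k}-V^t\|,\\
\sqrt{\Gamma_2^t}&\le\|\nabla_UF(U^{t,k},V^{t+1},u_0^t)\|+L_1\|U^{t,k}-U^t\|+L_{f_{uv}}\|V^{t+1}-V^t\|,\\
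\sqrt{\Gamma_1^t}&\le\|\nabla_{u_0}F(U^{t+1},V^{t+1},u_0^t)\|+\tfrac\lambda2L_{H_{uu}}\|U^{t+1}-U^t\|.
\end{aligned}$$

The last line uses that $\nabla_{u_0}F$ does not depend on $V$, and that $\frac1M\sum_i\|u_i^{t+1}-u_i^t\|\le\|U^{t+1}-U^t\|$.

Square these lines using $(a+b)^2\le2a^2+2b^2$ and $(a+b+c)^2\le4a^2+4b^2+2c^2$. Take expectations, average the first over $0\le k<K_v$ and the second over $0\le k<K_u$, and bound each displacement by (11):

$$\begin{aligned}
\frac{\mathbb E\,\Gamma_3^t}{8L_{f_v}}&\le\frac{G_v}4+\frac{\eta^2}4(G_v+s_v),\\
\frac{\mathbb E\,\Gamma_2^t}{16L_1}&\le\frac{G_u}4+\frac{\eta^2}4(G_u+s_u)+\frac{\eta^2\chi_v}8(G_v+s_v),\\
\frac{\mathbb E\,\Gamma_1^t}{4L_{H_u}}&\le\frac{G_0}2+\frac{\eta^2\chi_u}8(G_u+s_u).
\end{aligned}$$

Add the three lines. By (12), the total coefficients of $G_v$ and $G_u$ are each at most $\frac12$, and the noise terms sum to $\eta^2\Sigma_2'$. With (13), this gives

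$$\mathbb E\,\Gamma^t\le\frac{G_v+G_u+G_0}2+\eta^2\Sigma_2'\le\frac{\mathbb E[F(z^t)-F(z^{t+1})]}\eta+\eta\Sigma_1'+\eta^2\Sigma_2'. \tag{14}$$

**Sum over rounds.** Averaging (14) over $t$ and using $F\ge F_{\min}$ proves (6) with $\Sigma_1',\Sigma_2'$. Since $\frac\eta2+\frac{\eta^2}4\le\frac32\eta$ and $\frac18\le\frac3{20}$, we have $\eta\Sigma_1'+\eta^2\Sigma_2'\le\eta\Sigma_1+\eta^2\Sigma_2$. This proves (6) as written.

Finally, the stated choice of $\eta$ satisfies $\eta\le1/C$ and

$$\frac1{\eta T}=\frac CT+\frac{\Sigma_1^{1/2}}{\sqrt T}+\frac{\Sigma_2^{1/3}}{T^{2/3}},\qquad \eta\Sigma_1\le\frac{\Sigma_1^{1/2}}{\sqrt T},\qquad \eta^2\Sigma_2\le\frac{\Sigma_2^{1/3}}{T^{2/3}}.$$

Substituting into (6) gives (7), for either pair of constants. $\square$

### A.2 Proof of Lemma 1

*Proof.* Unbiasedness and the variance bound give $\mathbb E\|g_k\|^2\le\mathbb E\|\nabla\phi(x_k)\|^2+\ell s$. By smoothness and $\gamma L\le1$,

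$$\mathbb E[\phi(x_k)-\phi(x_{k+1})]\ge\gamma\,\mathbb E\|\nabla\phi(x_k)\|^2-\frac{\gamma^2L}2\mathbb E\|g_k\|^2\ge\frac\gamma2\Big(\mathbb E\|\nabla\phi(x_k)\|^2-\gamma L\,\ell s\Big).$$

Summing over $k<K$ and dividing by $\eta=\gamma\ell K$ gives (10). By Cauchy–Schwarz, for $0\le k\le K$,

$$\mathbb E\|x_k-x_0\|^2=\gamma^2\,\mathbb E\Big\|\sum_{j<k}g_j\Big\|^2\le\gamma^2K\sum_{j<K}\mathbb E\|g_j\|^2\le\gamma^2K^2\ell\,(G+s)=\frac{\eta^2}{\ell}(G+s),$$

which is (11). $\square$
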